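# When the Order of a Feed Reveals What Users Want: Identifying Inconsistent Preferences from Session Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A long session on a platform can mean that a user valued the content, or that she was unable to stop. In the dual-self model of Kleinberg, Mullainathan, and Raghavan, session lengths cannot separate these explanations, and the proposed remedies bring in surveys or prior knowledge about particular signals and designs. We show that the missing information can be found in the order of the items, which platforms already record. Our basic assumption is that the deliberate self responds to what has been consumed, regardless of order, while the impulsive self responds to the latest item.

We prove that one anonymous session per user, from a feed of independently drawn items, determines the distribution of unwanted time in a heterogeneous population. This holds for generic users of the original memoryless model. It also holds with no functional form for the deliberate self if, for example, each user finds some content nearly irresistible. For generic memoryless users who have bounded values and anticipate their own behavior, logs and visits further determine cardinal utility. They do so on any connected open set of feeds (content mixtures with a random cutoff) that contains a feed nobody visits. Finally, for memoryless users with uniformly bounded span and moreishness and order effects of size at least $\delta$, we find how many users are needed to estimate mean unwanted time to accuracy $\varepsilon\le\delta$. The answer is tight up to constants in the exponent for every number of sessions per user.

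## 1 Introduction

Platforms learn about their users by watching them, and people do not always act as they would like to. Kleinberg, Mullainathan, and Raghavan (2024), whom we refer to as KMR, made this tension precise. Their user has a deliberate *system 2*, which wants content for a while and is then satisfied. She also has an impulsive *system 1*, which can keep her on the platform afterwards. Content lengthens sessions either through *span*, by holding the interest of system 2, or through *moreishness*, by triggering system 1. A platform that maximizes session length can drive utility to zero.

The natural next question is whether a well-meaning platform can do better with the data it has. KMR argue that in-session behavior, which they measure by session length, cannot tell span from moreishness. They therefore turn to surveys, to additional signals, and to interface changes whose psychological effects the designer already understands. Recovering what people want from what they do has since been called the *inversion problem* (Kleinberg, Ludwig, Mullainathan, and Raghavan, 2024).

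Suppose, though, that we split an audience at random. One half sees a short lecture and then a prank video, and the other half sees the prank and then the lecture. After two items we count who is still watching. Everyone has been offered the same things, so the two halves should contain equally many people who want more. If one half is larger, its excess consists of people who would rather have left. We do not know who they are. But if we now show both halves the same items, we can watch the excess shrink, and its decay is governed by system 1 alone. A feed that mixes content at random runs this experiment constantly.

**The present work: Inverting behavior through order.** We develop this observation into a solution of the inversion problem for generic users in KMR's basic model. The platform has no surveys and knows the parameters of no content. Users may disagree about which content is tempting, and the distribution of their types has no parametric form.

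1. *Order is necessary.* Exchanging span and moreishness is the same as running the feed backwards. No test based on session lengths, or on total consumption by category, detects the exchange (Proposition 3.1).

2. *Order identifies the two selves.* With finitely many content sources, and as few as two, one session per user determines the joint distribution of span and moreishness outside an explicit measure-zero set of types (Theorem 4.2). If each user finds some content nearly irresistible, the distribution of unwanted time is determined even when system 2 follows an arbitrary order-invariant rule under which it is eventually satisfied. Two other conditions give the same conclusion (Theorem 4.1).

3. *Order and visits identify utility.* Take generic memoryless users who have bounded values and anticipate their behavior. Let the platform vary the content mixture and the rate of a random cutoff over a connected open set. If some feed in this set attracts nobody, the distribution of utility is determined at every feed in it (Theorem 5.1). With known bounds on the parameters, the platform can converge to the best utility in the set (Corollary 5.3).

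4. *The statistical cost can be determined.* Suppose that users are memoryless, with span and moreishness bounded away from $1$ and order effects at least $\delta$. With one session each, estimating mean unwanted time within $\varepsilon\le\delta$ takes $\varepsilon^{-\Theta(1/\delta)}$ users for small $\delta$. Theorem 6.1 gives the full trade-off between users and sessions per user.

**Implications of our results.** In KMR's examples of engagement optimization going wrong, moreishness ranges all the way up to $1$, and at some point users abruptly quit. Features of just this kind serve as our identifying conditions. A user who expects to be trapped pays for her visit in wasted time. Once the logs reveal this price, her decision to stay away reveals what the content is worth to her.

The results also change what a designer has to assume. A suggested break may shorten sessions because it releases trapped users, or because it bores interested ones. Under our conditions, the platform can treat the break as one more content source and learn which is happening.

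## 2 A Model of Sessions and Logs

### 2.1 User decisions within a session

The platform has a finite or countable library $\mathcal X$ of content sources. It draws items independently, using source $i$ with known probability $a_i>0$. A *word* $w=w_1\cdots w_n$ is a sequence of sources, and its *bundle* is the corresponding multiset. For a vector $x$ indexed by sources, we write $x^w=\prod_t x_{w_t}$ and $\bar x=\sum_i a_ix_i$.

**System 2.** Let $\tau\ge1$ be the number of items that system 2 wants. The user's *appetite* $Q(w)$ is the probability that $\tau>|w|$ when the feed begins with $w$. Thus $Q(\emptyset)=1$ and $Q(wi)\le Q(w)$. We assume that $Q(w)$ depends only on the bundle of $w$, and that
$$Q_n^*:=\sup_{|w|=n}Q(w)\to0 .$$
The rate of convergence may differ across users.

KMR's basic model is the *memoryless* case $Q(w)=q^w$, where $q_i$ is the span of source $i$. In their alternative model, system 2 wants a fixed number of items, so $Q(w)$ depends only on $|w|$. Our definition also allows complements, substitutes, and a taste for variety.

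**System 1.** An item from source $i$ triggers system 1 with probability $p_i\in[0,1)$, its moreishness for this user. Given the sources, triggers are independent of each other and of $\tau$. The session length $T$ is the first $t\ge\tau$ at which system 1 is not triggered. We call $T-\tau$ the *unwanted time*.

**What the platform sees.** The *log* of a session is $w_1\cdots w_T$. Let $F(w)$ be the probability that $T>|w|$ when the feed begins with $w$. Conditioning on the last trigger gives
$$F(\emptyset)=1,\qquad F(wi)=p_iF(w)+(1-p_i)Q(wi).\tag{1}$$

A *population* is a probability distribution $\mu$ over types $(p,Q)$. A random user's log begins with $w$ and continues past it with probability $a^w\int F(w)\,d\mu$. Knowing the distribution of a single anonymous log is therefore the same as knowing $\int F(w)\,d\mu$ for all $w$.

For a memoryless user, put $b_i=(1-q_i)p_i$. Splitting on the value of $\tau$ gives
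$$F(w)=q^w+\sum_{t=1}^{|w|}q^{w_{<t}}\,b_{w_t}\,p^{w_{>t}}.\tag{2}$$

### 2.2 Utility and participation

When we discuss utility, we use KMR's basic model with $k\ge2$ sources. Every item costs one unit of time. An item from source $i$ has expected value $v_i$ if system 2 wants it, and zero otherwise. A type is now a triple $(p,q,v)$.

We give the platform one additional, purely mechanical control. After each item it continues the feed with probability $s$, and otherwise cuts the session off. A *feed* is a pair $z=(a,s)$, and KMR's feeds have $s=1$. We take $s=1$ except in Section 5 and in Proposition 3.1.

A visitor consumes $1/(1-s\bar q)$ wanted items in expectation. Her expected number of unwanted items is
$$R=\frac{s\bar b}{(1-s\bar q)(1-s\bar p)} .$$
As in KMR, she knows the feed, anticipates her behavior, and visits exactly when doing so has nonnegative expected utility. By memorylessness, she then stays as long as system 2 is interested. She therefore visits if and only if $v\cdot a\ge\theta(z)$, where
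$$\theta(z)=1+\frac{s\bar b}{1-s\bar p},\qquad\text{and her utility is}\qquad S(z)=\frac{\max\{0,\;v\cdot a-\theta(z)\}}{1-s\bar q}.\tag{3}$$

With one source and $s=1$, this is KMR's formula. For mixtures they average the parameters first, which gives $(1-\bar q)\bar p$ in place of $\bar b$. We keep $\bar b$ because the same item governs both reactions.

## 3 Order Effects: Basic Results

### 3.1 Why totals are not enough

The *mirror* of a memoryless user $(p,q)$ is the user $(q,p)$, whose span and moreishness have been exchanged.

**Proposition 3.1.** *The mirror's value of $F$ at $w$ equals the original user's value of $F$ at the reversal of $w$. Consequently, on every feed that both visit, the bundles they consume have the same distribution.*

*Proof.* The mirror has $b_i'=(1-p_i)q_i=b_i+q_i-p_i$. Substitute this into (2) and use the telescoping sum $\sum_t p^{w_{<t}}(q_{w_t}-p_{w_t})q^{w_{>t}}=q^w-p^w$. The mirror's value is
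$$q^w+\sum_t p^{w_{<t}}\,b_{w_t}\,q^{w_{>t}},$$
which is (2) for the reversed word.

Hence the sum of $F$ over all orderings of a bundle is the same for both users. The log equals $wi$ with probability $s^{|w|}a^{wi}\,(F(w)-sF(wi))$. For each $i$, summing over the orderings of $w$ gives the same result for both. ∎

**Example 1: Two users with the same engagement.** A feed mixes lectures (source 1) and pranks (source 2) equally, and both have value $10$. Ann has $p=(0.1,0.3)$ and $q=(0.9,0.9)$. Bob is her mirror. Each consumes $10.25$ items on average. Of these, $0.25$ are unwanted for Ann and $9$ are unwanted for Bob. Their utilities are $89.75$ and $2.25$.

### 3.2 What a swap measures

**Lemma 3.2.** *For every user, all words $u,w$, and all sources $i,j$,*
$$F(uijw)-F(ujiw)=p^w\Big[p_j(1-p_i)Q(ui)-p_i(1-p_j)Q(uj)+(p_i-p_j)Q(uij)\Big].\tag{4}$$
*For a memoryless user, this equals*
$$q^u\,c_{ij}\,p^w,\qquad\text{where}\quad c_{ij}=q_i(1-p_i)\,p_j(1-q_j)-q_j(1-p_j)\,p_i(1-q_i).\tag{5}$$

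*Proof.* Applying (1) twice gives
$$F(uij)=p_ip_jF(u)+p_j(1-p_i)Q(ui)+(1-p_j)Q(uij).$$
Subtracting the same expression with $i$ and $j$ exchanged proves (4) for empty $w$. If two words have the same bundle, then by (1), appending source $l$ to both multiplies their difference in $F$ by $p_l$. This proves (4), and substituting $Q(w)=q^w$ gives (5). ∎

In (5), items before the swap enter only through their span, and items after it enter only through their moreishness. In Example 1, the swap opens a gap $F(12)-F(21)$ of absolute size $0.018$ for both users. One further lecture leaves a tenth of Ann's gap and nine tenths of Bob's.

This already settles the case of a single user who is observed repeatedly. If two orderings $w,w'$ of some bundle have $F(w)\ne F(w')$, then for every source $i$,
$$p_i=\frac{F(wi)-F(w'i)}{F(w)-F(w')},\tag{6}$$
and (1) then gives $Q$.

## 4 Order Effects in Populations: Structural Characterization

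Formula (6) fails for pooled data. Users differ in the size and the sign of their order effects, and these can be correlated with moreishness in any way. We now show that the full collection of swaps overcomes this.

### 4.1 General appetites

Call a user *regular* if at least one of the following holds.

- **(a)** $\sup_i p_i=1$.
- **(b)** The set $\{p_i:i\in\mathcal X\}$ has a limit point in $(0,1)$, and $Q(i)$ is the same for all $i$.
- **(c)** The vector $p$ is not constant, and $Q(w)$ depends only on $|w|$.

Condition (a) says that some content is nearly irresistible to this user. The platform need not know which, and it may be different for every user. Condition (b) asks for finely varying moreishness, and that wanting a second item not depend on what the first one was. The latter holds automatically if no session ends after one item. These two conditions require an infinite library. Condition (c) covers KMR's alternative model with as few as two sources.

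**Theorem 4.1.** *If two populations of regular users generate the same distribution of a single log, then they have the same joint distribution of the moreishness vector $p$, the log, and the number $\tau$ of wanted items. In particular, they have the same distribution of unwanted time.*

*Proof.* Call the populations $\mu$ and $\mu'$. Define measures on $[0,1]^{\mathcal X}$ by
$$\nu_w(B)=\int Q(w)\,\mathbf 1\{p\in B\}\,d\mu,$$
and define $\nu'_w$ in the same way. We will show that $\nu_w=\nu'_w$ for all $w$.

Let $\lambda=\nu_\emptyset+\nu'_\emptyset$, and let $D(w)$ be the density of $\nu_w-\nu'_w$ with respect to $\lambda$. This is a function of $p$, and it depends on $w$ only through its bundle. Let $e_n$ be the density of $B\mapsto\int Q_n^*\,\mathbf 1\{p\in B\}\,d(\mu+\mu')$. By monotone convergence, for $\lambda$-almost every $p$,
$$|D(w)|\le e_{|w|}\le1\qquad\text{and}\qquad e_n\downarrow0 .$$

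**Step 1: Separating users by moreishness.** Integrate (4) against $\mu-\mu'$. For all $u,i,j,w$, we obtain
$$\int p^w\Big[p_j(1-p_i)D(ui)-p_i(1-p_j)D(uj)+(p_i-p_j)D(uij)\Big]d\lambda=0 .$$
By the Stone–Weierstrass theorem, the monomials $p^w$ span a dense subspace of the continuous functions on $[0,1]^{\mathcal X}$. So the bracket vanishes almost everywhere. There are countably many triples $(u,i,j)$, so we may fix a $p$ outside a null set at which all the brackets vanish.

**Step 2: Replacing one source by another.** Let $o_i=p_i/(1-p_i)$. Suppose $p_i>0$, and put $\gamma=o_j/o_i$. Dividing the bracket by $p_i(1-p_j)$ gives
$$D(uj)=\gamma D(ui)+(1-\gamma)D(uij).\tag{7}$$
Apply (7) again with $ui$ in place of $u$, and so on. After $N$ applications the remainder is $(1-\gamma)^ND(ui^Nj)$, which tends to zero if $0\le\gamma<2$. In that range,
$$D(uj)=\sum_{n\ge1}\gamma(1-\gamma)^{n-1}D(ui^n).\tag{8}$$

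**Step 3: $D$ vanishes on nonempty words.** There are three cases.

*Case 1: $\sup_ip_i=1$.* When $\gamma\le1$, equation (8) gives $|D(uj)|\le N\gamma+e_N$ for every $N$. We can make $\gamma$ arbitrarily small through the choice of $i$. Letting $N\to\infty$ afterwards gives $D(uj)=0$.

*Case 2: $\sup_ip_i<1$, and the odds $o_j$ have a limit point $o^*\in(0,\infty)$.* Regular users with such a $p$ satisfy (b) or (c). Hence $D(j)$ has the same value $g$ for all sources $j$. Take any $i$ with $o_i>o^*/2$, and consider
$$\Phi(y)=\sum_{n\ge1}\big(D(i^n)-g\big)\,y^{n-1}.$$
This function is analytic in the open unit disk. By (8) with $u$ empty, it vanishes at $1-o_j/o_i$ whenever $0<o_j<2o_i$. These zeros accumulate at $1-o^*/o_i$, which is inside the disk, so $\Phi\equiv0$. Thus $D(i^n)=g$ for all $n\ge1$. Since $e_n\to0$, we have $g=0$.

Given a nonempty word $w$, choose $i$ with $o_i>o^*/2$ and with $o_i\ge o_j$ for every $j$ in $w$. Use (8) to eliminate the letters other than $i$, one at a time. This writes $D(w)$ as an absolutely convergent combination of the numbers $D(i^n)$ with $n\ge1$. So $D(w)=0$.

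*Case 3: all other $p$.* Here regular users satisfy (c), so $D(w)$ depends only on $|w|$. Choose $i,j$ with $p_i>p_j$. Then $\gamma<1$, and (7) shows that $D$ takes the same value at all positive lengths. Since $e_n\to0$, this value is zero.

**Step 4: The empty word.** Unrolling (1) gives
$$F(w)=p^w+\sum_{t=1}^{|w|}(1-p_{w_t})\,Q(w_{\le t})\,p^{w_{>t}}.$$
The left side has the same integral under $\mu$ and $\mu'$. By Step 3, so does the sum on the right. Hence $\nu_\emptyset$ and $\nu'_\emptyset$ have the same moments, and they are equal.

Finally, the probability that $p\in B$, that the log is $w_1\cdots w_n$, and that $\tau=t$ is
$$a^w\int_B p_{w_t}\cdots p_{w_{n-1}}(1-p_{w_n})\;d\big(\nu_{w_{<t}}-\nu_{w_{\le t}}\big).$$
This is the same for both populations. ∎

### 4.2 Memoryless appetites

In KMR's basic model we can do without regularity and recover the whole distribution of types. Call a memoryless user *reversible* if $c_{ij}=0$ for all $i,j$, and *irreversible* otherwise. When all parameters are positive, reversibility means that the odds ratio
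$$\frac{q_i/(1-q_i)}{p_i/(1-p_i)}$$
is the same for every source. With $2\le k<\infty$ sources, the reversible types have Lebesgue measure zero.

**Theorem 4.2.** *Let the library be finite. Let $\mu$ and $\mu'$ be finite measures on memoryless types with $\int F(w)\,d\mu=\int F(w)\,d\mu'$ for all $w$. Then $\mu$ and $\mu'$ agree on the irreversible types. In particular, a population of irreversible users is determined, among all memoryless populations, by the distribution of a single log.*

*Conversely, every reversible user generates the same distribution of logs as her mirror.*

*Proof.* By (5), we have $\int q^up^w\,c_{ij}\,d(\mu-\mu')=0$ for all $u$ and $w$. These are all the moments of the signed measure $c_{ij}\cdot(\mu-\mu')$ on $[0,1]^{2k}$, so this measure is zero. Hence $\mu=\mu'$ on $\{c_{ij}\ne0\}$ for each pair $i,j$. If $\mu$ is concentrated on the union of these sets, then so is $\mu'$, because the empty word shows that the total masses agree.

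For a reversible user, (5) shows that $F$ is unchanged by adjacent swaps, and hence by reversal. Proposition 3.1 gives the converse. ∎

The converse also holds for infinite libraries, and it shows that the restriction on $Q(i)$ in condition (b) cannot be dropped. Let $p$ take infinitely many values in $[1/4,1/3]$, and let the odds of $q_i$ be twice the odds of $p_i$. This user and her mirror both satisfy the first half of (b), and their logs have the same distribution. Yet the mirror's expected unwanted time is twice as large.

## 5 How Platforms Can Learn Utility

In the model of Section 2.2, the values $v$ have no effect once a session has begun. They affect only whether the user visits, through the comparison of $v\cdot a$ with the threshold $\theta(z)$. That threshold depends only on $p$, $q$, and the feed, so it can play the role of a price.

### 5.1 Anonymous users

Let $\mathcal M$ be a connected open set of feeds $(a,s)$, with $a$ in the interior of the simplex and $0<s<1$. This is our counterpart of KMR's content manifold. It may be confined to values of $s$ arbitrarily close to $1$. Each user is offered one feed. Her *outcome* is her log if she visits, and her absence otherwise.

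**Theorem 5.1.** *Let $\mu$ and $\mu'$ be populations of types $(p,q,v)$ with bounded values, and let $\mu$-almost every user be irreversible. Suppose that*

1. *they generate the same distribution of outcomes at almost every feed in $\mathcal M$; and*
2. *some feed $z_0\in\mathcal M$ is visited with probability zero in both.*

*Then $\mu$ and $\mu'$ agree on the set of types that get positive utility from some feed in $\mathcal M$. In particular, they have the same distribution of $S(z)$ for every $z\in\mathcal M$.*

The platform never sees the same person face two feeds, and it can move each person's threshold only within a narrow range. The following lemma handles both difficulties. It is a form of the local support theorem for the Radon transform (Strichartz, 1982; Boman and Quinto, 1987), and we include a proof. Write $H_\xi=\{v:v\cdot\xi\ge1\}$.

**Lemma 5.2.** *Let $\sigma$ be a finite signed measure on $\mathbb R^k$ with compact support, and let $\Xi\subset\mathbb R^k$ be open and connected. Suppose that $\sigma(H_\xi)=0$ for almost every $\xi\in\Xi$, and that $|\sigma|(H_{\xi_0})=0$ for some $\xi_0\in\Xi$. Then the support of $\sigma$ is disjoint from $H_\xi$ for every $\xi\in\Xi$.*

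*Proof.* Assume $\sigma\ne0$, and let $h(\xi)$ be the maximum of $v\cdot\xi$ over the support of $\sigma$. The function $h$ is continuous and $h(\xi_0)\le1$. By connectedness, it suffices to show that $h$ never equals $1$ on $\Xi$.

Suppose that $h(\xi^*)=1$. Choose $\eta\in(0,1)$ and a neighborhood $N$ of $\xi^*$ such that $h(\xi)<1+\eta$ and $\xi/t\in\Xi$ whenever $\xi\in N$ and $|t-1|\le\eta$. If $\varphi$ is smooth and vanishes on $(-\infty,1-\eta]$, then for $\xi\in N$,
$$\int\varphi(v\cdot\xi)\,d\sigma(v)=\int_{1-\eta}^{1+\eta}\varphi'(t)\,\sigma(H_{\xi/t})\,dt .$$
By Fubini's theorem, the right side is zero for almost every $\xi\in N$. The left side is continuous, so it is zero throughout $N$. Differentiating at $\xi^*$ gives
$$\int v^\alpha\,\varphi^{(|\alpha|)}(v\cdot\xi^*)\,d\sigma=0\quad\text{for every multi-index }\alpha .$$

Let $\psi$ be smooth, zero on $(-\infty,1-\eta]$, and positive elsewhere. For each $\alpha$, we may take $\varphi$ to be the $|\alpha|$-fold integral of $\psi$ from $1-\eta$. So all moments of $\psi(v\cdot\xi^*)\,\sigma$ vanish. It follows that $\sigma$ vanishes on $\{v\cdot\xi^*>1-\eta\}$, contradicting $h(\xi^*)=1$. ∎

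*Proof of Theorem 5.1.* Write $x=(p,q)$, and let $\lambda$ be the sum of the $x$-marginals of $\mu$ and $\mu'$. Disintegrate
$$(\mu-\mu')(dx,dv)=\sigma_x(dv)\,\lambda(dx).$$
Each $\sigma_x$ is a finite signed measure with compact support.

At feed $z$, a random user visits, sees $w$, and continues past it with probability
$$s^{|w|}a^w\int F(w)\,\mathbf 1\{v\cdot a\ge\theta_x(z)\}\,d\mu .$$
Apply Theorem 4.2 to the $x$-marginals of the two populations restricted to visitors. For almost every $z$, we obtain
$$\sigma_x\{v:v\cdot a\ge\theta_x(z)\}=0\tag{9}$$
for $\lambda$-almost every irreversible $x$. By Fubini's theorem, for $\lambda$-almost every irreversible $x$, equation (9) holds for almost every $z$. By the second hypothesis, for $\lambda$-almost every $x$ the half-space belonging to $z_0$ is $|\sigma_x|$-null. Fix an irreversible $x$ with both properties.

Irreversibility implies that some $b_i$ is positive. Hence $\partial\theta_x/\partial s=\bar b/(1-s\bar p)^2>0$. We can recover $a$ and $\theta_x(z)$ from the vector $\xi=a/\theta_x(z)$, since the coordinates of $a$ sum to one. So $z\mapsto\xi$ is a diffeomorphism from $\mathcal M$ onto a connected open subset of $\mathbb R^k$. The half-space in (9) is $H_\xi$. By Lemma 5.2, $\sigma_x$ vanishes on the union of these half-spaces. Thus $\mu$ and $\mu'$ agree on the irreversible types that visit some feed in $\mathcal M$.

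It remains to consider reversible types under $\mu'$. At almost every feed, the two populations have the same mass of visitors and the same mass of irreversible visitors. So $\mu'$ has no reversible visitors there. A type with positive utility at one feed visits an open set of feeds. By Fubini's theorem, the reversible types of this kind are $\mu'$-null. ∎

Neither refusal nor irreversibility can simply be omitted. If everyone visits every feed, then raising all values changes utility and leaves the data unchanged. If $p=0$, then $\theta=1$, and doubling every $v_i-1$ leaves the data unchanged. In this model, it is the user's inconsistency that gives her utility an observable scale.

Now fix $\kappa>0$, and let $\Theta$ be the set of types with $p_i,q_i\in[\kappa,1-\kappa]$ and $|v_i|\le1/\kappa$. Write $U_\mu(z)=\int S(z)\,d\mu$.

**Corollary 5.3.** *Let $\mu$ be a population of irreversible users in the known set $\Theta$, and suppose that some feed in $\mathcal M$ attracts nobody. Offer each of $n$ independent users one uniformly random feed from $\mathcal M$. From their outcomes, the platform can choose $z_n\in\mathcal M$ so that $U_\mu(z_n)\to\sup_{\mathcal M}U_\mu$ almost surely.*

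*Proof.* Each type in $\Theta$ is indifferent about visiting only on a null set of feeds. So the joint law of feed and outcome is weakly continuous in the population. Fix a metric for weak convergence. Choose a population $\mu_n$ on $\Theta$ whose law minimizes the distance to the empirical law, up to $1/n$. Let $z_n$ maximize $U_{\mu_n}$ up to $1/n$.

The populations on $\Theta$ form a compact set. Almost surely, every limit point $\mu'$ of $(\mu_n)$ satisfies the first hypothesis of Theorem 5.1. Since $\partial\theta/\partial s\ge\kappa^2$ on $\Theta$, raising $s$ slightly from the unvisited feed gives an open set of feeds that are unvisited under $\mu$. Almost all of these are unvisited under $\mu'$, so the second hypothesis holds too. Therefore $U_{\mu'}=U_\mu$ on $\mathcal M$. Since $S$ is uniformly continuous in the type and the feed, $U_{\mu_n}\to U_\mu$ uniformly on $\mathcal M$. ∎

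### 5.2 Returning users

We do not prove a rate in Corollary 5.3. When the platform can follow one user over time, however, her utility can be optimized efficiently.

**Proposition 5.4.** *Let a user have a type in $\Theta$ with $\max_{i,j}|c_{ij}|\ge\delta$. Suppose that the platform knows one feed that she visits and one that she refuses, both with all $a_i>0$ and $0<s<1$, and that it may offer her any feed. After $O(\delta^{-2}\varepsilon^{-2})$ offers, with probability at least $3/4$, it finds a feed whose utility for her is within $\varepsilon$ of the best possible. The constant depends only on $k$, $\kappa$, and the two feeds.*

*Proof.* We may assume that $\varepsilon$ is small. Use the visited feed to estimate $F$ on all words of length at most three, within $\delta\varepsilon$. Apply (6) to the pair with the largest estimated $|F(ij)-F(ji)|$. This gives $p$ within $O(\varepsilon)$. The identity $1-F(i)=(1-p_i)(1-q_i)$ then gives $q$ within $O(\varepsilon)$.

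The function $g(z)=v\cdot a-\theta(z)$ is Lipschitz, with $\partial g/\partial s\le-\kappa^2$, and each offer reveals whether $g(z)\ge0$. Bisect the segment between the two feeds to find $(a^*,s^*)$ with $|g|=O(\varepsilon)$. Let $a^{(l)}=(1-\rho)a^*+\rho\,\mathbf e_l$, where $\mathbf e_l$ is the $l$th unit vector. Since $s^*$ is bounded away from $0$ and $1$, there is a constant $\rho>0$ for which each $g(a^{(l)},\cdot)$ changes sign in $(0,1)$.

Bisecting in $s$ locates the zero, and so gives $v\cdot a^{(l)}$ within $O(\varepsilon)$. The matrix with rows $a^{(l)}$ has an inverse of norm $O(1/\rho)$, so we obtain $v$ within $O(\varepsilon)$. The bisections use $O(\log(1/\varepsilon))$ offers. Finally, $S$ is Lipschitz on $\Theta$, uniformly over feeds. Optimizing for the estimated type and rescaling $\varepsilon$ proves the claim. ∎

## 6 Extending the Analysis to Finite Samples

KMR suggest measuring unwanted time by asking users about it. We now determine how much behavioral data it takes to replace such a survey.

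Fix $k\ge2$ sources, a feed $a$ with $s=1$, and $\kappa\in(0,1/4]$. Let $\mathcal P_\delta$ consist of all populations of memoryless visitors in which every user has
$$p_i,q_i\le1-\kappa\ \text{ for all }i,\qquad\max_{i,j}|c_{ij}|\ge\delta .$$
The platform samples $n$ users and observes $m$ independent sessions from each. Let $n^*(\varepsilon,\delta,m)$ be the least $n$ for which it can estimate $\int R\,d\mu$ within $\varepsilon$, with probability at least $3/4$, for every $\mu\in\mathcal P_\delta$.

**Theorem 6.1.** *There is $\delta_0>0$ such that for all $0<\varepsilon\le\delta\le\delta_0$ and all $m\ge1$,*
$$\log n^*(\varepsilon,\delta,m)=\Theta\!\left(L+\frac{A^2}{A+m}\right),\qquad\text{where }L=\log\frac1\varepsilon\text{ and }A=\frac L\delta .$$
*The implied constants and $\delta_0$ depend only on $a$ and $\kappa$. The upper bound uses only logs from the feed $a$. The lower bound holds even if the platform chooses every item adaptively.*

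We prove this in Appendix A. With one session per user, $n^*=\varepsilon^{-\Theta(1/\delta)}$. This is polynomial in the accuracy, but it is severe when order effects are weak. Linking sessions does not change the order of the exponent until $m$ exceeds about $L/\delta$. The number of users becomes $\varepsilon^{-O(1)}$, with an exponent independent of $\delta$, exactly when $m=\Omega(L/\delta^2)$.

The estimator is an average of scores, each computed from one user's logs. A platform could therefore track it as it tracks any other engagement metric.

## 7 Related Work

Our model and our question come from KMR. Milli, Belli, and Hardt (2021) infer value with the help of an anchor behavior whose meaning is known. Anwar, Dhillon, and Schoenebeck (2025) separate enrichment from temptation by combining choices with explicit feedback. Allcott, Gentzkow, and Song (2022) measure self-control problems using payments and commitment tools. With a known entry price, the surplus of a sophisticated user can be read from her demand curve (Small and Rosen, 1981). We use none of these inputs.

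Two results are closest to ours. Agarwal, Usunier, Lazaric, and Nickel (2024) separate the two systems in a parametric Hawkes model of return times, in which their effects decay at different rates. Masatlioglu and Vu (2026) identify a dual-system model of one decision maker from her choice probabilities across menus. Our identification theorems concern stopping within a session, allow nonparametric heterogeneity, and need only one session per person.

There are also strong negative results. Behavior alone cannot separate preferences from irrationality (Armstrong and Mindermann, 2018), and stopping times do not in general identify present bias (Heidhues and Strack, 2021). Exclusion restrictions can help (Abbring, Daljord, and Iskhakov, 2025), and the order invariance of system 2 is such a restriction.

Several of our tools are borrowed. With one source, Proposition 3.1 is the familiar interchangeability of phases in a phase-type distribution (Cumani, 1982). Formula (6) is an instrumental-variables ratio (Imbens and Angrist, 1994), with order as the instrument. Time-varying covariates are known to identify mixed hazard models (Brinch, 2008). Recovering a distribution from half-space probabilities is standard for random-coefficient choice models (Gautier and Kitamura, 2013), although in our setting the thresholds are themselves latent. Appendix A adapts the polynomial and complex-analytic methods of Wu and Yang (2019) and Polyanskiy, Suresh, and Wu (2017). Vinayak, Kong, Valiant, and Kakade (2019) study a related trade-off between individuals and repetitions for binomial mixtures.

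## 8 Conclusion

In KMR's basic model, the two selves are mirror images in time. Statistics that ignore order cannot tell them apart. Ordered logs generically can, even when no user is seen twice. Together with decisions to stay away, they can also determine utility.

The assumption behind this has real content. If system 2 may respond to order in an arbitrary way, then any behavior can be called deliberate. A considered taste for cliffhangers, for example, would be attributed here to system 1. We also assume that triggers are independent of system 2 given the recorded sources. Our utility results further need users to be memoryless and to anticipate their behavior, whereas Theorem 4.1 needs neither. Three questions remain open: how the conclusions degrade when these assumptions hold only approximately, what rate is possible in Corollary 5.3, and what can be recovered when users choose among several recommendations.

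## Appendix A: Deferred Proofs

We prove Theorem 6.1. Constants $C$ depend only on $a$ and $\kappa$, and $\delta_0$ is taken sufficiently small. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. For $0<\eta\le1/2$, define
$$B(d,\eta)=\mathsf T_d\!\left(\frac{1+\eta^2}{1-\eta^2}\right)=\frac12\left[\Big(\frac{1+\eta}{1-\eta}\Big)^d+\Big(\frac{1-\eta}{1+\eta}\Big)^d\right].$$
Then $\tfrac12e^{2\eta d}\le B(d,\eta)\le e^{3\eta d}$.

We use four classical facts. In the first three, $f$ is a polynomial of degree at most $d$ with $|f|\le1$ on $[-1,1]$.

- **(Chebyshev)** $|f(t)|\le\mathsf T_d(t)$ for real $t\ge1$.
- **(Markov)** $|f'|\le d^2$ on $[-1,1]$.
- **(Growth)** $|f(t)|\le\big(|t|+\sqrt{1+|t|^2}\big)^d\le e^{d|t|}$ for complex $t$.
- **(Approximation)** Let $E_\beta$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\beta$ and $\sinh\beta$. A function that is analytic and bounded by $N$ on $E_\beta$ is within $2Ne^{-d\beta}/\beta$ on $[-1,1]$ of a polynomial of degree at most $d$ (Trefethen, 2013, Theorem 8.2).

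### A.1 The upper bound

**Statistics from one log.** For each pair $e=(i,j)$ with $i<j$, put $y_e=a_ia_jc_{ij}$. Let $\eta=a_{\min}^2\delta$. The Euclidean norm of $y$ satisfies $\eta\le|y|\le1/2$.

Let $I(w)$ indicate that the log begins with $w$ and continues past it. By (5), given the user's type, the statistic
$$\frac{I(uijw)-I(ujiw)}{a^ua^w}$$
has mean $y_e\,q^up^w$. Let $g(p,q)$ be a polynomial, and let $\|g\|$ be the sum of the absolute values of its coefficients. By linearity,
$$\text{some statistic of one log has mean }y_e\,g\text{ and is bounded by }\|g\|\,a_{\min}^{-\deg g}.\tag{10}$$
Taking $g=1$ gives a vector $X$ with mean $y$. At most one of its coordinates is nonzero, so $|X|\le1$.

**A polynomial substitute for $R$.** Let $P=\bar b\sum_{t<N}\bar q^{\,t}\sum_{t<N}\bar p^{\,t}$. For a suitable $N=O(L)$, we have $0\le P\le R\le1/\kappa$ and $R-P\le\varepsilon/4$. Also $\deg P=O(L)$ and $\|P\|=O(L^2)$.

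Put $d=\lceil L/\eta\rceil=\Theta(A)$, and define
$$h(x)=1-\frac1{B(d,\eta)}\,\mathsf T_d\!\left(\frac{1+\eta^2-2x}{1-\eta^2}\right),\qquad G_e(y)=y_e\,\frac{h(|y|^2)}{|y|^2}.$$
Since $h(0)=0$, each $G_e$ is a polynomial of degree less than $2d$. We have $|h|\le2$ on $[0,1]$, so Markov's inequality gives $|G_e|\le4d^2$ on the unit ball. We also have $|1-h|\le2\varepsilon^2$ on $[\eta^2,1]$. Hence every user satisfies
$$\Big|\sum_eG_e(y)\,y_eP-R\Big|=\big|h(|y|^2)P-R\big|\le\varepsilon/2 .$$

It suffices to construct a score $Z$, from one user's logs, whose mean given her type is $\sum_eG_e(y)y_eP$. By Chebyshev's inequality, averaging over $O(1+\mathbb E[Z^2]/\varepsilon^2)$ users then gives the required estimate.

**Case 1: $m\le2d$.** As a polynomial in $(p,q)$, the product $G_eP$ has degree $O(A)$ and norm $e^{O(A)}$. By (10), a single log gives a score with $|Z|\le e^{O(A)}$. In this range $A=O(A^2/(A+m))$, as required.

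**Case 2: $m>2d$.** By (10), the last session gives statistics $Y_e$ with mean $y_eP$ and $|Y_e|\le e^{O(L)}$. The other $M=m-1\ge2d$ sessions give independent copies $X_1,\dots,X_M$ of $X$. Write $(M)_j=M(M-1)\cdots(M-j+1)$. For a base point $y'$, define
$$\widehat G_e=\sum_{J\subseteq\{1,\dots,M\}}\frac{\nabla^{|J|}G_e(y')\,[X_t-y':t\in J]}{(M)_{|J|}},$$
where $\nabla^jG_e(y')$ is the $j$th derivative, viewed as a symmetric $j$-linear form.

This expression is symmetric and is affine in each $X_t$. By Taylor's formula, it equals $G_e(x)$ when all the $X_t$ equal $x$. These properties determine it, by polarization, so it does not depend on $y'$. The platform computes it with $y'=0$. We analyze it with $y'=y$, where it is the Hoeffding (1948) decomposition: the terms are orthogonal, and the mean is $G_e(y)$.

For a unit vector $\omega$, the polynomial $t\mapsto G_e(y+t\omega/2)$ is bounded by $4d^2$ on $[-1,1]$. The growth bound and Cauchy's estimate on the circle of radius $j/(2d)$ bound its $j$th derivative at zero by $4d^2(2ed)^j$. Polarization loses a further factor of at most $j^j/j!\le e^j$. So $\nabla^jG_e(y)$ has operator norm at most $4d^2(Cd)^j$. Using $|X_t-y|\le2$ and $(M)_j\ge(M/e)^j$, we get
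$$\mathbb E\big[\widehat G_e^{\,2}\big]\le16d^4\sum_{j=0}^{M}\frac{(2Cd)^{2j}}{j!\,(M)_j}\le16d^4\,e^{O(d^2/m)} .$$

Set $Z=\sum_e\widehat G_eY_e$. Sessions are independent given the type, so $Z$ has the required mean. Since $\varepsilon\le\delta$, we have $\log d=O(L)$. Therefore $\mathbb E[Z^2]\le e^{O(L+d^2/m)}$. In this range $d^2/m=O(A^2/(A+m))$, which completes the upper bound.

### A.2 The lower bound

We build two populations in $\mathcal P_\delta$ whose difference imitates the difference between a reversible user and her mirror.

**The populations.** For $t\in[-1,1]$, let $x(t)$ be the type with
$$p_1=\tfrac13+\tfrac t{10},\qquad p_i=\tfrac13\ \ (i\ne1),\qquad q_i=\tfrac23\ \ (\text{all }i).$$
Let $\tilde x(t)$ be its mirror. Both have $|c_{12}|=|t|/45$. Now put $\eta=45\delta$ and $K=\{t:\eta\le|t|\le1\}$, so that both types are admissible when $t\in K$. Let $d=\lfloor L/(6\eta)\rfloor=\Theta(A)$.

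Let $f$ be a polynomial of degree at most $2d$. Its even part is a polynomial of degree at most $d$ in $t^2$. The Chebyshev bound therefore gives
$$|f(0)|\le B(d,\eta)\max_K|f|\le\varepsilon^{-1/2}\max_K|f| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $K$ with $\int f\,d\sigma=f(0)$ for all such $f$. Its total variation $V$ satisfies $1\le V\le\varepsilon^{-1/2}$. Writing $x_*$ for push-forward, define
$$\mu_0=\frac{x_*\sigma^++\tilde x_*\sigma^-}{V},\qquad\mu_1=\frac{x_*\sigma^-+\tilde x_*\sigma^+}{V}.$$
Both belong to $\mathcal P_\delta$.

Let $\Psi$ be a function of the type, and put $f(t)=\Psi(x(t))-\Psi(\tilde x(t))$. If $f$ is analytic and bounded by $N$ on $E_\beta$, then approximation in degree $2d$ gives
$$\left|\int\Psi\,d(\mu_0-\mu_1)-\frac{f(0)}V\right|\le\frac{4Ne^{-2d\beta}}\beta.\tag{11}$$

**Their unwanted times differ.** We have $R(\tilde x(t))=2$. We also have $R(x(t))=\bar p/(1-\bar p)$, where $\bar p=1/3+a_1t/10$. Taking $\Psi=R$ gives $f(0)=-3/2$. By (11) with $\beta=1/10$, the mean unwanted times differ by at least
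$$\tfrac32\sqrt\varepsilon-Ce^{-d/5}>2\varepsilon .$$
A successful estimator must therefore distinguish $\mu_0$ from $\mu_1$. This requires total variation distance at least $1/2$ between the two laws of the data.

**Their logs are close.** First consider one user and a deterministic platform. Within a session, the platform learns only whether she has left. Its policy thus assigns to each session an infinite word that depends on her earlier session lengths.

Along a fixed word, the probability that $T=\ell$ is a sum of products of $\ell+1$ factors, each of the form $p_i$, $1-p_i$, $q_i$, or $1-q_i$. For either $x(t)$ or $\tilde x(t)$, it is a polynomial $\pi_\ell(t)$. Let $\beta\le1/10$ and $t\in E_\beta$. Each factor has real part at least $1/5$ and imaginary part at most $\beta/5$ in absolute value. Hence its modulus is at most $e^{\beta^2}$ times its value at $\operatorname{Re}t$, and
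$$\sum_\ell|\pi_\ell(t)|\le\mathbb E_{\operatorname{Re}t}\big[e^{\beta^2(T+1)}\big]\le e^{C_1\beta^2}$$
for an absolute constant $C_1$. For the last step, note that the session ends at each item with conditional probability at least $1/25$. This bounds $\mathbb E[e^{(T+1)/100}]$ by a constant, and Jensen's inequality gives the claim.

Summing over sessions from last to first, the corresponding sum for the joint law of all $m$ session lengths is at most $e^{C_1m\beta^2}$. Let $\Psi$ be the probability of any finite set of length vectors. Then $f$ is a polynomial bounded by $2e^{C_1m\beta^2}$ on $E_\beta$. Moreover $f(0)=0$, because $x(0)$ is reversible (Theorem 4.2). Choose
$$\beta=\min\Big\{\frac1{10},\ \frac d{C_1m}\Big\}.$$
By (11), the laws of one user's data under $\mu_0$ and $\mu_1$ are within total variation distance $8e^{-d\beta}/\beta$.

For $n$ users, change their population from $\mu_0$ to $\mu_1$ one user at a time. At each change, condition on the platform's randomness and on the types and random choices of all other users. This leaves a deterministic policy for the remaining user. The total distance is therefore at most $8ne^{-d\beta}/\beta$, and so
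$$n^*\ge\frac{\beta e^{d\beta}}{16},\qquad\text{where}\quad d\beta=\Theta\Big(\frac{A^2}{A+m}\Big).\tag{12}$$

**Combining the bounds.** We also have $n^*\ge1/(6\varepsilon)$. To see this, start from the population concentrated at $x(1)$ and move mass $3\varepsilon$ to $\tilde x(1)$. This changes mean unwanted time by more than $2\varepsilon$, and it changes the law of the data by at most $3\varepsilon n$. Thus $\log n^*=\Omega(L)$, which proves the lower bound when $d\beta<1$.

When $d\beta\ge1$, we have $\log(1/\beta)\le\log d=O(L)$. Then (12) gives $d\beta\le\log n^*+O(L)=O(\log n^*)$. In both cases,
$$\log n^*=\Omega\Big(L+\frac{A^2}{A+m}\Big).\qquad∎$$
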